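\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, fullpage}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\conv}{\mathop{\bf conv}}
\newcommand{\cov}{\mathop{\bf cov}}
\newcommand{\eg}{{\it e.g.}}
\newcommand{\ie}{{\it i.e.}}

\title{Halving the Shapley--Folkman Bound for\\ Convex Network Flows with Fixed Fees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the convex flow problem on a hypergraph with $n$ nodes
when each edge charges a fixed fee for being used. Diamandis and Angeris showed
that rounding a convex relaxation of this problem loses at most $n+1$ times the
largest fee. The best bound of this type is the sum of the $n$ largest fees, and
it is tight for the relaxation. We show that, for each fixed $n$, half of this
sum can be achieved and certified by solving a number of convex problems that is
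polynomial in the number of edges and in the number of digits of accuracy. The
result holds for arbitrary convex sets of allowable flows and an arbitrary
concave utility. It extends to concave edge utilities at the price of one more
node. When the fees are equal, the loss is at most $\lfloor n/2\rfloor$ fees,
and no polynomial-time method does better unless $\mathrm{P}=\mathrm{NP}$. The
method searches for two solutions at once and splits their average into two
flows that share few undecided edges. We close with some open questions.
\end{abstract}

\section{Introduction}
Many networks charge for the use of a link, however little is sent over it: a
generator must be started, a route must be opened, a trade must be recorded.
Often the links are also nonlinear, with diminishing output for each added unit
of input. The convex flow problem of Diamandis, Angeris, and
Edelman~\cite{DAE24} models this nonlinearity by giving each edge of a
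hypergraph a convex set of allowable flows. Adding fixed fees makes the problem
NP-hard. (See, \eg,~\cite{ACEB22, ELS26} for this problem and its relaxations in
the setting of decentralized exchanges.)

Diamandis and Angeris~\cite{DA24} proved that, on $n$ nodes, the natural convex
relaxation of the problem with fees can be rounded at a loss of at most $n+1$
times the largest fee. The bound depends on neither the number of edges nor the
scale of the flows, so it is most useful when there are few nodes and many
edges. It comes from the Shapley--Folkman lemma, as in Aubin and
Ekeland~\cite{AE76}. A theorem of Udell and Boyd~\cite{UB16} lowers it to the
sum of the $n$ largest fees, which is the best guarantee for this problem that
we know of in the literature. Other work refines such bounds using finer
measures of nonconvexity~\cite{BT16} or smoothness~\cite{DX26}, or attains them
with first-order methods~\cite{DD24}. No analysis of the same relaxation can
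improve the worst case, since its gap can be arbitrarily close to that sum.

When $n$ is fixed, we can afford more than one convex problem. For linear
packing and covering problems, enumeration combined with rounding gives
approximation schemes~\cite{FC84, GMY25}, and a recent scheme for vector
knapsack is faster in part because it needs slack in all but one of the
constraints, instead of all of them~\cite{BKW26}. These results control relative
error. If the constraints may be violated by $\delta$, we can also discretize
the flows and use dynamic programming (see~\cite{BCCJZ25} for related schemes),
but the running time is then exponential in the number of digits of $\delta$.

In this paper, we cut the loss to \emph{half} the sum of the $n$ largest fees,
for general convex edges and a general concave utility. For fixed $n$, the work
is polynomial in the number of edges and the number of digits of accuracy. The
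constant $1/2$ is the best possible unless $\mathrm{P}=\mathrm{NP}$. The degree
of the polynomial grows very quickly with $n$, so the result settles what is
achievable in polynomial time and is not meant as a practical solver.

The factor of two comes from consensus halving. Goldberg et al.~\cite{GHIMS20}
observe that a list of vectors in $\reals^n$ can be divided into two parts of
equal sum by cutting only $n$ of them, and they use this to find the small
agreeable sets of~\cite{MS19}. In our setting, it rounds any flow whose edges
are used with weight $0$, $1/2$, or $1$. We cannot find such a flow exactly, and
an arbitrarily small error can double the loss. Our first step is a version of
halving that tolerates errors, unless some price vector takes only a few values
on the edge flows. Our second step is a search over \emph{pairs} of subproblems
in which this obstruction can occur only a bounded number of times along any
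chain of recursive calls. The main difficulty is that an edge has a continuum of
possible flows, which cannot be enumerated. We handle this with a duality
argument: at any prices, either the edges are flexible enough to absorb the
error, or almost all of their flows have nearly determined values.

\paragraph{Outline.}
We state the problem and the result in section~\ref{sec:setup}. In
section~\ref{sec:split}, we prove the error-tolerant halving lemma, and in
section~\ref{sec:pairs} we use it to round a pair of subproblems.
Section~\ref{sec:search} gives the search and finishes the proof.
Section~\ref{sec:tight} gives the matching lower bound.

\section{Problem set up}\label{sec:setup}
In this section, we fix notation, recall the known bounds, and state our result
together with its consequences.

\subsection{Problem definition}
The \emph{network flow problem with fees} is
\begin{equation}\label{eq:main}
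\begin{aligned}
& \text{maximize} && U(y) - q^Tz\\
& \text{subject to} && {\textstyle y = \sum_{i=1}^m x_i}\\
&&& (x_i, z_i) \in Q_i = \{0\}\cup(T_i\times\{1\}), \quad i=1,\dots,m.
\end{aligned}
\end{equation}
The variables are the edge flows $x_i\in\reals^n$, the net flow $y\in\reals^n$,
and the indicators $z_i$. We say that edge $i$ is \emph{on} if $z_i=1$ and
\emph{off} if $z_i=0$. The utility $U:\reals^n\to\reals\cup\{-\infty\}$ is
concave and upper semicontinuous. Each set of allowable flows
$T_i\subseteq[-R,R]^n$ is closed, convex, and contains $0$, where $R$ is a
positive integer. The fees are $q\in\reals^m_+$, and
$q_{[1]}\ge q_{[2]}\ge\cdots$ lists them in order, padded with zeros. We write
$p^\star$ for the optimal value.

This is the problem for which~\cite[\S5.4]{DA24} proves its bound, with $z_i$ in
place of $-\lambda_i$. We have absorbed the selector matrices into the sets
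$T_i$ and intersected these sets with a box that contains the flows of an
optimal point. The radius $R$ will enter only through its logarithm. We need
neither monotonicity of $U$ nor downward closure of the $T_i$.

\paragraph{Known bounds.}
Let $p^0$ be the optimal value when each $Q_i$ is replaced by $\conv(Q_i)$. The
bound of~\cite{DA24} is $0\le p^0-p^\star\le(n+1)q_{[1]}$,
and~\cite[Theorem 1]{UB16} gives
\[
p^0-p^\star\le q_{[1]}+\dots+q_{[n]}.
\]
To see that the latter is tight, give each node a demand of $\epsilon$, enforced
by $U$, and one edge that can supply up to one unit to that node alone. Then
$p^\star=-\ones^Tq$, while $p^0=-\epsilon\ones^Tq$.

\paragraph{Model of computation.}
As in~\cite{DA24}, we treat convex problems as solvable. One \emph{operation} is
an arithmetic operation or the exact solution of a convex problem built from
$U$, linear constraints, and the flow cones $\{(x,z)\mid z\ge0,\ x\in zT_i\}$.
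The solver reports infeasibility or returns an optimal point, along with
Lagrange multipliers in the one place where we need them. For polyhedral data,
we also give a bound in the usual bit model.

\subsection{Main result}\label{sec:result}
Define
\[
\Gamma=
\begin{cases}
\lfloor n/2\rfloor\, q_{[1]} & \text{if all fees are equal and $m\ge n$,}\\
\tfrac12\left(q_{[1]}+\dots+q_{[n]}\right) & \text{otherwise.}
\end{cases}
\]
In both cases, $\Gamma$ is at most half the sum of the $n$ largest fees.

\paragraph{Theorem.}
{\it Fix $n$. There is a deterministic algorithm which, given an instance
of~\eqref{eq:main}, a target $t\in\reals$, and a tolerance $\delta\in(0,1]$,
either correctly reports that $p^\star<t$, or returns $(x_i,z_i)\in Q_i$ for
$i=1,\dots,m$ and $y\in\reals^n$ with
\begin{equation}\label{eq:goal}
U(y)-q^Tz\ge t-\Gamma,\qquad \Big\|y-\sum_{i=1}^m x_i\Big\|_\infty\le\delta.
\end{equation}
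The number of operations, and the size of each convex problem solved, is
polynomial in $m$ and $\log(2R/\delta)$.}

\paragraph{Bounding the optimal value.}
Suppose that $p^0$ is finite. Turning on every edge in a solution of the
relaxation gives a feasible point of value at least $p^0-\ones^Tq$. We may
therefore bisect on $t$ in $[p^0-\ones^Tq,\,p^0]$ until the interval has length
at most $\delta$. Its upper end is a certified bound $\bar p\ge p^\star$, and we
hold a point that conserves flow to within $\delta$ and satisfies
\[
U(y)-q^Tz\ge\bar p-\Gamma-\delta\ge p^\star-\Gamma-\delta.
\]
If $U$ is $\Lambda$-Lipschitz in the $\infty$-norm, then replacing $y$ by
$\sum_i x_i$ makes this point exactly feasible, and
\[
0\le\bar p-p^\star\le\Gamma+(1+\Lambda)\delta.
\]

\paragraph{Polyhedral data.}
If the $T_i$ and the hypograph of $U$ are rational polyhedra, the tolerance can
be removed. For fixed $n$, we find an exactly feasible point of value at least
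$p^\star-\Gamma$ in polynomial time in the bit model. We check this in
appendix~\ref{app:bits}.

\paragraph{Edge utilities.}
The model of~\cite{DA24} allows a further term $\sum_i V_i(x_i)$ in the
objective, although its bound is proved only when this term is zero. Let each
$V_i$ be concave and continuous on $T_i$, and enlarge $R$ so that
$|V_i(x)-V_i(0)|\le R$ there. We collect this utility at a new node, using the
sets
\[
\{(x,s)\mid x\in T_i,\ -R\le s\le V_i(x)-V_i(0)\}
\]
and the network utility $U(y)+s+\sum_iV_i(0)$. This is an equivalent instance
of~\eqref{eq:main} on $n+1$ nodes. Up to the tolerance, the loss is then at most
$\frac12(q_{[1]}+\dots+q_{[n+1]})$.

\section{Splitting a flow in two}\label{sec:split}
Suppose that edges with flows $v_1,\dots,v_N$ are each used with weight $1/2$,
and that their total misses a desired net flow by an error $e$. We want to
produce $\frac12\sum_iv_i+e$ in two ways that share at most $n$ edges, since the
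cheaper of the two then overpays by at most half of $n$ fees. When $e=0$, this
is the consensus halving of~\cite[Theorem 2.2]{GHIMS20}.

\paragraph{Example.}
Let the $v_i$ be two copies of each unit vector, and let $e=\epsilon\ones$. The
net flow $(1+\epsilon)\ones$ needs all $2n$ edges, however small $\epsilon>0$
is. Here, each coordinate takes only two values on the $v_i$. We will show that
having few values in some direction is the only obstruction.

\subsection{Two tools}
Both of the following facts are standard.

\paragraph{Pivoting.}
Let $F_1\supseteq F_2\supseteq\cdots$ be compact subsets of $\reals^n$, where
$F_j$ may depend on the choices made before step $j$. By maximizing at most
$2n^2$ linear functions over these sets, we can choose at most $n$ linearly
independent vectors $f_j\in F_j$ such that every $f$ lying in all of the sets
has the form $\sum_j\alpha_jf_j$ with $\|\alpha\|_1\le2^n$. In particular,
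\begin{equation}\label{eq:pivot}
|\nu^Tf|\le2^n\max_j|\nu^Tf_j|\quad\text{for all }\nu\in\reals^n,
\end{equation}
where an empty maximum is zero. This is Gaussian elimination with complete
pivoting, and it gives a crude barycentric spanner~\cite{AK08}. The proof is in
appendix~\ref{app:pivot}.

\paragraph{Littlewood--Offord lemma.}
Let $a_1,\dots,a_\ell$ be real numbers with $|a_j|\ge\gamma>0$.
Erd\H{o}s~\cite{Erd45} showed that, for independent uniform signs, the sum
$\sum_j\pm a_j$ lies in a given open interval of length $2\gamma$ with
probability at most $2^{-\ell}\binom{\ell}{\lfloor\ell/2\rfloor}\le1/\sqrt\ell$.

\subsection{The splitting lemma}
For a finite set $A\subseteq\reals$, let $\cov A$ be the least number of closed
intervals of length one that cover $A$. Set
\[
\ell=(2^{n+3}9^n)^2,\qquad M=(2^{n+1}n\ell)^n+n+2n\ell.
\]

\paragraph{Statement.}
{\it Let $v_1,\dots,v_N,e\in\reals^n$, and suppose that, for every
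$\nu\in\reals^n$,
\begin{equation}\label{eq:rich}
\cov\{\nu^Tv_1,\dots,\nu^Tv_N\}\le M\quad\text{implies}\quad|\nu^Te|\le1.
\end{equation}
Then there are $\theta^0,\theta^1\in[0,1]^N$, whose supports have at most $n$
indices in common, with
\[
\sum_i\theta^0_iv_i=\sum_i\theta^1_iv_i=\frac12\sum_iv_i+e.
\]
For fixed $n$, they can be found with polynomially many operations.}

\medskip
The proof takes three steps. For a set $G$ of indices, we write
$Z(G)=\{\sum_{i\in G}\sigma_iv_i\mid\sigma\in[-1,1]^G\}$.

\paragraph{Small exchanges.}
Pivot on $\{v_1,\dots,v_N\}$, and let $G_0$ be the set of chosen indices. In
this basis, every $v_i$ has coordinates in $[-2^n,2^n]$. Cutting this range into
pieces of length $1/(n\ell)$ sorts the vectors into at most $(2^{n+1}n\ell)^n$
cells. An \emph{exchange} is a difference $w=v_a-v_b$ with $a\ne b$ in the same
cell, so that $w\in Z(G_0)/(n\ell)$.

We select $\ell$ groups of at most $n$ exchanges each. Each group is obtained by
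pivoting on the exchanges whose indices are still \emph{unused}, \ie, lie
neither in $G_0$ nor in a previously selected exchange. These sets shrink, as
pivoting requires. We claim that every group satisfies
\begin{equation}\label{eq:dominate}
|\nu^Te|\le2^n\max_{w\text{ in the group}}|\nu^Tw|\quad\text{for all }\nu.
\end{equation}
By homogeneity, it is enough to show that the left side is at most one when the
right side is. In that case,~\eqref{eq:pivot} shows that the vectors of a cell
that remain unused at the end have values $\nu^Tv_i$ in one unit interval. At
most $n+2n\ell$ indices are used, so $\cov\{\nu^Tv_i\}\le M$,
and~\eqref{eq:rich} applies.

\paragraph{Tiles.}
Let $W$ be the set of unused indices, and take a vertex of the nonempty polytope
$\{\sigma\in[-1,1]^W\mid\sum_{i\in W}\sigma_iv_i=0\}$. Its entries are $\pm1$
outside of a set $G_1$ of at most $n$ indices. Put $G=G_0\cup G_1$. For each
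selected exchange $v_a-v_b$, set $\sigma_a=-\sigma_b=\pm1$, with signs to be
chosen below. Then
\[
p=-\sum_{i\notin G}\sigma_iv_i
\]
lies in $Z(G)$, because the indices of $W\setminus G_1$ contribute an element of
$Z(G_1)$ and the at most $n\ell$ exchanges contribute an element of $Z(G_0)$.

Let $V$ be the span of all the $v_i$. It is spanned by those with $i\in G$, and
it contains $e$ by~\eqref{eq:dominate}. A \emph{tile} is a parallelepiped
$Z(B)+\sum_{i\in G\setminus B}\pm v_i$, where $B\subseteq G$ indexes a basis of
$V$. The point $p$ lies in some tile: at a vertex of
$\{\tau\in[-1,1]^G\mid\sum_i\tau_iv_i=p\}$, the entries other than $\pm1$ index
independent vectors, which we extend to a basis. A facet of a tile is determined
by a vector in $\{-1,0,1\}^G$. The facets of all tiles therefore lie on at most
$9^n$ hyperplanes $\{x\in V\mid\nu^Tx=\beta\}$, which do not depend on the signs
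of the exchanges.

\paragraph{Choosing the signs.}
Give the exchanges independent uniform signs, and consider one of these
hyperplanes with $\gamma=2^{-n}|\nu^Te|>0$. By~\eqref{eq:dominate}, each group
has an exchange with $|\nu^Tw|\ge\gamma$. Condition on the signs of all other
exchanges. The event $|\nu^Tp-\beta|<2|\nu^Te|$ places $\nu^Tp$ in a union of
$2^{n+2}$ open intervals of length $2\gamma$, so it has probability at most
$2^{n+2}/\sqrt\ell=9^{-n}/2$. Hence some choice of signs, which we find by
enumeration, gives $|\nu^Tp-\beta|\ge2|\nu^Te|$ for all of the hyperplanes.

For this choice, a tile containing $p$ also contains $p\pm2e$. Writing these two
points in the coordinates of the tile gives $\sigma^+,\sigma^-\in[-1,1]^N$ with
$\sum_i\sigma_i^\pm v_i=\pm2e$ and with $\sigma_i^+=\sigma_i^-\in\{-1,1\}$ for
$i\notin B$. The vectors $\theta^0=(\ones+\sigma^+)/2$ and
$\theta^1=(\ones-\sigma^-)/2$ have the required sums, and their supports meet
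only in $B$. This proves the lemma.

\section{Rounding a pair of branches}\label{sec:pairs}
Weights of $1/2$ arise when we average points of two subproblems that disagree
about an edge. In this section, we show that such an average can either be
rounded or yields a price vector with useful properties. From here on, $t$ and
$\delta$ are fixed, and a \emph{solution} is a feasible point $(x,z)$
of~\eqref{eq:main} with value at least $t$. We use the constants
\[
c=21n^32^n,\qquad L=4c,\qquad M_1=20n^2(M^{n+1}+nL).
\]

\subsection{Definitions}
\paragraph{Branches.}
A \emph{branch} $P$ restricts each $(x_i,z_i)$ to a set $D_i\subseteq Q_i$ and
imposes some equations $\sum_{i\in I}z_i=k_I$ with $k_I$ an integer. The set
$D_i$ is $X_i\times\{1\}$, with or without the origin, where $X_i$ is a possibly
empty intersection of $T_i$ with finitely many closed halfspaces. The solutions
of $P$ are the solutions that obey these restrictions. They all lie in the
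\emph{relaxation} $\bar P$, the compact convex set given by the equations and by
\[
(x_i,z_i)\in\conv(D_i),\quad i=1,\dots,m,\qquad
U\Big(\sum_i x_i\Big)-q^Tz\ge t.
\]

\paragraph{Pairs.}
A \emph{pair} consists of branches $P^0$ and $P^1$ and a partition of the edges
into \emph{classes}, such that each branch has an equation for each class. Both
branches also impose $\ones^Tz=k$, with the same $k$. Superscripts $s\in\{0,1\}$
refer to the two branches. We write $\Omega=\bar P^0\times\bar P^1$, and assume
in this section that $\Omega$ is nonempty. The \emph{midpoint} of a point of
$\Omega$ is $\frac12(x^0+x^1,z^0+z^1)$.

An edge is \emph{open} if some $D_i^s$ allows it to be both on and off. Any
other edge has a fixed status in each branch. We call it \emph{split} if it is
on in exactly one branch, and we then write $v_i=x_i^0+x_i^1$ for its flow,
which is a linear function on $\Omega$. Some of the edges that are not open are
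marked as \emph{pinned}. In the search, their number will be bounded by a
function of $n$.

\paragraph{Spread.}
Let $\hat X_i=\conv(X_i^0\cup X_i^1)$, and let $K_i$ be the convex cone
generated by $\hat X_i\times\{1\}$, including the origin. The \emph{spread} at
prices $\nu\in\reals^n$ is
\[
S(\nu)=\max\{\nu^T(v-v')\mid v\in\hat X_i,\ v'\in\hat X_j,\
i\text{ and }j\text{ open and in the same class}\},
\]
where $i=j$ is allowed, and $S=0$ if no edge is open. The spread will bound the
error made in rounding the open edges.

\paragraph{Flexibility.}
A \emph{block} is either the set of all open edges or a set of at most $L$
pinned edges. For a block $J$, let $F_J$ be the set of sums $\sum_{i\in J}u_i$
such that the midpoint $(x,z)$ of some point of $\Omega$ satisfies
\[
(x_i\pm u_i,z_i)\in K_i,\quad i\in J.
\]
This set is compact, convex, and symmetric. It lists the changes in net flow
that the block can make in both directions without changing any fee. (The set of
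allowed $u_i$ is a translated Macbeath region~\cite{Mac52}.) The
\emph{flexibility} at prices $\nu$ is
\[
\Phi(\nu)=\max_J\,\max_{f\in F_J}\nu^Tf.
\]

\subsection{Reference values}
Low flexibility means that the value of each edge's flow is nearly determined,
whether or not the edge is chosen. Precisely, {\it for every block $J$ and every
$\nu$, there are \emph{reference values} $\rho_i$, $i\in J$, such that
\begin{equation}\label{eq:reference}
\sum_{i\in J}\ \sum_{s=0,1}|\nu^Tx_i^s-\rho_iz_i^s|\le2\Phi(\nu)
\quad\text{at every point of }\Omega.
\end{equation}}

\paragraph{Proof.}
For $\Delta\in\reals^J$, let $\psi(\Delta)$ be the optimal value of
\[
\begin{aligned}
& \text{maximize} && {\textstyle\sum_{i\in J}\nu^T(x_i^+-x_i^-)}\\
& \text{subject to} && (x,z)\text{ is the midpoint of a point of }\Omega\\
&&& (x_i,z_i)=(x_i^+,z_i^+)+(x_i^-,z_i^-),\quad (x_i^\pm,z_i^\pm)\in K_i,\quad i\in J\\
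&&& z_i^+-z_i^-=\Delta_i,\quad i\in J.
\end{aligned}
\]
The function $\psi$ is concave, and it is finite on a nonempty convex domain
that is symmetric about $0$. So $0$ is in the relative interior of the domain,
and $\psi$ has a supergradient $\rho$ there~\cite[Theorem 23.4]{Roc70}. This
vector is a Lagrange multiplier for the last constraint. When $\Delta=0$, the
vectors $u_i=x_i^+-x_i^-$ satisfy
$(x_i\pm u_i,z_i)=2(x_i^\pm,z_i^\pm)\in K_i$, so $\psi(0)\le\Phi(\nu)$.

Now take a point of $\Omega$. Assign each term $\frac12(x_i^s,z_i^s)$ to the
plus part or the minus part, according to the sign of
$\nu^Tx_i^s-\rho_iz_i^s$. This is feasible for some $\Delta$, and half the left
side of~\eqref{eq:reference} equals
\[
\sum_{i\in J}\nu^T(x_i^+-x_i^-)-\rho^T\Delta
\le\psi(\Delta)-\rho^T\Delta\le\psi(0),
\]
which proves the claim.

\subsection{The rounding test}\label{sec:test}
\paragraph{Statement.}
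{\it Given a pair with $\Omega$ nonempty, we can find either a point
satisfying~\eqref{eq:goal}, or prices $\nu$ such that
\begin{equation}\label{eq:prices}
9\le S(\nu)\le11,\qquad\Phi(\nu)\le c,\qquad\|\nu\|_1\le10n^2/\delta,
\end{equation}
and such that, at some point of $\Omega$,
\begin{equation}\label{eq:few}
\cov\{\nu^Tv_i\mid i\text{ pinned and split}\}\le M_1.
\end{equation}
The number of operations is polynomial when $n$ and the number of pinned edges
are bounded.}

\medskip
It will be important that $M_1$ does not depend on the number of pinned edges.

\paragraph{A central point.}
Pivot on the union of the sets $F_J$, and pad with zeros, to get
$f_1,\dots,f_n$ with
\begin{equation}\label{eq:flex-basis}
\Phi(\nu)\le2^n\max_j|\nu^Tf_j|\quad\text{for all }\nu.
\end{equation}
Each $f_j=\sum_iu_{ij}$ comes with a point of $\Omega$ and a block, outside of
which $u_{ij}=0$. Call a pinned edge \emph{touched} if it lies in one of these
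$n$ blocks. At most $nL$ edges are touched. Let $\bar\omega\in\Omega$ be the
average of the $n$ points, let $(\bar x,\bar z)$ be its midpoint, and let
$\bar y=\sum_i\bar x_i$. Concavity gives $U(\bar y)-q^T\bar z\ge t$.

Since $K_i$ is convex, $(\bar x_i\pm u_{ij}/n,\bar z_i)\in K_i$. When
$\bar z_i>0$, we set $v_i=\bar x_i/\bar z_i$ and $d_{ij}=u_{ij}/(n\bar z_i)$, so
that
\begin{equation}\label{eq:room}
v_i\pm d_{ij}\in\hat X_i.
\end{equation}
When $\bar z_i=0$, we set $v_i=d_{ij}=0$. For a split edge, $v_i$ is its flow at
$\bar\omega$. We have $\sum_i\bar z_iv_i=\bar y$ and
$\sum_i\bar z_id_{ij}=f_j/n$.

\paragraph{Half-integral weights.}
Consider the weights $\zeta\in\reals^m$ with
$\lfloor2\bar z_i\rfloor\le2\zeta_i\le\lceil2\bar z_i\rceil$ that agree with
$\bar z$ in the sum over each class, in $\sum_i\zeta_iv_i$, and in each
$\sum_i\zeta_id_{ij}$. Take a vertex of this polytope that minimizes $q^T\zeta$,
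and suppose that $g$ of its entries are not multiples of $1/2$. These entries
belong to open edges. The class sums are multiples of $1/2$, so a class with one
such entry has at least two. Counting equations gives $g\le n+n^2+g/2$, so
$g\le4n^2$.

In each class, round the cheapest of these entries up and the others down to
multiples of $1/2$, keeping the class sum. The result
$\hat z\in\{0,\frac12,1\}^m$ satisfies $q^T\hat z\le q^T\bar z$,
$\ones^T\hat z=k$, and $\|\hat z-\zeta\|_1\le2n^2$. Define
\[
e=\bar y-\sum_i\hat z_iv_i,\qquad\hat f_j=\sum_i\hat z_id_{ij}.
\]
In each class, the changes sum to zero, and the affected values $\nu^Tv_i$ are
within $S(\nu)/2$ of a common number. By~\eqref{eq:room}, the affected edges
also have $|\nu^Td_{ij}|\le S(\nu)/2$. Therefore, for all $\nu$,
\begin{equation}\label{eq:error}
|\nu^Te|\le n^2S(\nu),\qquad|\nu^T(\hat f_j-f_j/n)|\le n^2S(\nu).
\end{equation}

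\paragraph{Harmless errors.}
Let
\[
\mathcal N=\{\nu\mid\cov\{\nu^Tv_i\mid i\text{ pinned, split, and not touched}\}\le M\}.
\]
This set is symmetric and contains a neighborhood of $0$. It is a union of
polyhedra, one for each way of sorting these edges into $M$ groups. Its polar
$\mathcal N^\circ=\{x\mid|\nu^Tx|\le1\text{ for all }\nu\in\mathcal N\}$ is
therefore a polytope. By linear programming in a bounded number of variables and
constraints, we decide whether
\begin{equation}\label{eq:harmless}
e\in\mathcal N^\circ+\conv\{\pm\hat f_1,\dots,\pm\hat f_n\}+[-\delta,\delta]^n,
\end{equation}
and we find a decomposition or a separating hyperplane.

\paragraph{The test succeeds.}
Suppose that $e=e'+\sum_j\beta_j\hat f_j+\xi$, with $e'\in\mathcal N^\circ$,
$\|\beta\|_1\le1$, and $\|\xi\|_\infty\le\delta$. The flows
$v_i'=v_i+\sum_j\beta_jd_{ij}$ lie in $T_i$ by~\eqref{eq:room}, and
\[
\sum_i\hat z_iv_i'+e'=\bar y-\xi.
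\]
We apply the splitting lemma to $e'$ and the vectors $v_i'$ with $\hat z_i=1/2$.
These include the edges that define $\mathcal N$, whose flows have not changed,
so~\eqref{eq:rich} follows from $e'\in\mathcal N^\circ$.

For $s=0,1$, send $v_i'$ over the edges with $\hat z_i=1$, send $\theta_i^sv_i'$
over those with $\hat z_i=1/2$, and send nothing elsewhere. These flows are
allowable, since $T_i$ is convex and contains $0$, and both have net flow
$\bar y-\xi$. Together they pay at most $2q^T\hat z+q_{[1]}+\dots+q_{[n]}$. They
also use at most $2k+n$ edges in total, so one of them uses at most
$k+\lfloor n/2\rfloor$. In both cases of the definition of $\Gamma$, the cheaper
flow pays at most $q^T\bar z+\Gamma$. With $y=\bar y$, it
satisfies~\eqref{eq:goal}.

\paragraph{The test fails.}
If~\eqref{eq:harmless} is false, a separating hyperplane gives $\nu$ with
\[
1=\nu^Te>\max_{x\in\mathcal N^\circ}\nu^Tx+\max_j|\nu^T\hat f_j|+\delta\|\nu\|_1.
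\]
The three terms on the right are nonnegative, so each is less than one. By the
bipolar theorem, the first bound places $\nu$ in the interior of the closure of
$\conv(\mathcal N)$, and so in $\conv(\mathcal N)$. By Carath\'eodory's theorem,
$\nu$ is a convex combination of $n+1$ elements of $\mathcal N$. A convex
combination of unit intervals is a unit interval. Allowing one more interval for
each touched edge, we find that the set in~\eqref{eq:few} is covered by
$M^{n+1}+nL$ unit intervals.

By~\eqref{eq:error}, $S(\nu)\ge1/n^2$. We scale $\nu$, by a factor of at most
$10n^2$, so that $S(\nu)=10$. Now $\|\nu\|_1\le10n^2/\delta$, the covering
number is at most $M_1/2$, and $|\nu^T\hat f_j|\le10n^2$.
Then~\eqref{eq:error} gives $|\nu^Tf_j|\le20n^3$, and~\eqref{eq:flex-basis}
gives $\Phi(\nu)\le20n^32^n$.

Finally, to control the size of the numbers, we round the entries of $\nu$
toward zero to multiples of $1/(2nmR)$. This changes $\nu^Tv$ by at most
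$1/(2m)$ for $v\in[-R,R]^n$, a box that contains all flows and all of the
vectors $u_i$. So $S(\nu)$ and $\Phi(\nu)$ change by at most one, and the
covering number at most doubles. This gives~\eqref{eq:prices}
and~\eqref{eq:few}.

\section{The search}\label{sec:search}
We now describe a recursive search on pairs. If any rounding test succeeds, the
whole algorithm stops with that point. Otherwise, each call returns having
\emph{refuted} one of its two branches, \ie, having shown that this branch has
no solutions. At the start of a call, and whenever a branch changes, we check
both relaxations. If one is empty, the call refutes that branch and returns at
once.

For $k=0,\dots,m$, let $P_k$ be the branch with $D_i=Q_i$ and the single
equation $\ones^Tz=k$. The algorithm calls the search on each pair $(P_k,P_k)$,
with one class and no pinned edges. If all of these calls return, then no $P_k$
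has a solution, so $p^\star<t$. It remains to define the search and bound its
running time.

\subsection{Two moves}
\paragraph{Probing.}
Take an open edge $i$. For $s=0,1$, choose $E^s\subseteq D_i^s$ of the form
$\{0\}$, $X_i^s\times\{1\}$, or $(X_i^s\cap H)\times\{1\}$, with $H$ a closed
halfspace. Make a recursive call on a copy of the pair in which each $D_i^s$ is
replaced by $E^s$ and edge $i$ is pinned. If that call refutes branch $s$,
remove $E^s$ from $D_i^s$ in the current pair, and continue. (In the third case,
we intersect $X_i^s$ with the closure of the complement of $H$.) No solution of
either branch is lost.

\paragraph{Guessing.}
Cover the solutions of each branch by a list of smaller branches, and make a
recursive call for every way of choosing one member from each list. If some
member of the first list is never refuted, then every member of the second list
is. In either case, one of the two original branches is refuted, and we return.

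\paragraph{Discussion.}
Probing a single branch is standard in integer programming~\cite{Sav94}, and
nesting probes to a bounded depth is similar to searching for decision trees of
bounded rank~\cite{EH89}. The reason for probing two branches at once is that we
can force them to disagree, and still make progress whichever one is refuted.

\subsection{One round}
The recursion is organized in \emph{rounds} of four steps. Each class has a
\emph{stock} of pinned split edges, which is empty when a round begins. Edges
pinned in earlier rounds stay pinned.

\paragraph{Step 1: stocking.}
Repeat the following while some class has an open edge $i$ and fewer than $L$
edges in its stock. Choose $s$ such that $i$ may be on in $P^s$ and off in
$P^{1-s}$, which is possible because $i$ is open. Probe with
$E^s=X_i^s\times\{1\}$ and $E^{1-s}=\{0\}$. In the recursive call, $i$ joins the
stock of its class, and the search resumes at step 1.

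Each probe removes one status of one edge from one branch, so a call makes at
most $4m$ of these probes. Afterwards, every class with an open edge has a stock
of exactly $L$ edges.

\paragraph{Step 2: testing.}
Run the rounding test. If it fails, we get prices $\nu$
satisfying~\eqref{eq:prices} and~\eqref{eq:few}. For a class $I$ with an open
edge, let $\bar v_I$ be the average flow of its stock, which is a linear
function on $\Omega$. The stock is a block, so by~\eqref{eq:reference} the value
$\nu^T\bar v_I$ is always within $2c/L=1/2$ of the average of its reference
values. Rounding that average gives an integer $\gamma_I$ with
\begin{equation}\label{eq:center}
|\nu^T\bar v_I-\gamma_I|\le1\quad\text{at every point of }\Omega.
\end{equation}
We also compute reference values $\rho_i$ for the block of open edges. These
bounds remain valid as the branches shrink.

\paragraph{Step 3: trimming.}
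For each edge $i$ in turn, with class $I$, we make the probes below for as long
as $i$ remains open. Each recursive call resumes at step 4. With each probe we
associate a \emph{witness} $w$, a linear function of the flows that is used only
in the analysis.
\begin{enumerate}
\item[(a)] For each $s$ and each sign, if $i$ may still be off in $P^{1-s}$,
probe with $i$ off in $P^{1-s}$, and on in $P^s$ with
$\pm(\nu^Tx_i^s-\gamma_I)\ge2$. The witness is $w=v_i-\bar v_I$.
\item[(b)] If $i$ must now be on in some branch $P^{1-s}$, then, for each sign,
probe with $D_i^{1-s}$ unchanged, and with $i$ on in $P^s$ with
$\pm(\nu^Tx_i^s-\gamma_I)\ge3$. The witness is $w=x_i^s-x_i^{1-s}$.
\end{enumerate}
Suppose that, after (a), edge $i$ is open and may be off in one branch. Then both
probes that used this status were made, and both removed a halfspace from the
other branch. So all of its flows $v$ in the other branch satisfy
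$|\nu^Tv-\gamma_I|\le2$. In case (b), the edge may be off in $P^s$, since it is
open, so this bound holds on $X_i^{1-s}$. Together with~\eqref{eq:center}, this
shows that each probe of either kind has
\begin{equation}\label{eq:witness}
|\nu^Tw|\ge1\quad\text{at every point of the probed pair's relaxation.}
\end{equation}
A probe of kind (b) either removes a halfspace from $X_i^s$, or empties
$D_i^{1-s}$ and ends the call. So, if the call gets through all of the edges,
each edge that is still open has $|\nu^Tv-\gamma_I|\le3$ on $\hat X_i$, and
\begin{equation}\label{eq:trimmed}
S(\nu)\le6.
\end{equation}
We then go back to step 2, within the same call.

\paragraph{Step 4: refining.}
Let $\hat\rho_i$ be a multiple of $1/4$ nearest to $\rho_i$.
By~\eqref{eq:reference}, a solution of either branch has at most $16c$ open
edges that are on with $|\nu^Tx_i-\rho_i|>1/8$. Every other open edge that is on
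satisfies
\begin{equation}\label{eq:slab}
|\nu^Tx_i-\hat\rho_i|\le1/4.
\end{equation}
We make three nested guesses.
\begin{enumerate}
\item In each branch, guess a set of at most $16c$ exceptional open edges, and
impose~\eqref{eq:slab} on the sets $X_i^s$ of all other open edges.
\item In each branch, guess the status of every edge that is exceptional in
either branch. These edges are then no longer open.
\item Divide each class by grouping its open edges according to $\hat\rho_i$ and
putting its remaining edges in one further part. In each branch, guess how many
edges are on in each new class.
\end{enumerate}
An open edge has $\hat X_i$ nonempty. Since $S(\nu)\le11$, the values
$\hat\rho_i$ of the open edges of an old class lie in an interval of length
$11.5$, so each class is divided into at most $48$ parts. The new pair has
\begin{equation}\label{eq:refined}
S(\nu)\le1/2.
\end{equation}
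This completes the round, and the next one begins at step 1.

\subsection{Running time}
We show that a call repeats steps 2 and 3 only logarithmically many times, and
that the depth of the recursion is bounded by a function of $n$.

\paragraph{Number of passes.}
The spread is the support function of a symmetric compact convex set
$\Sigma\subseteq[-2R,2R]^n$, which only shrinks during a call. Let
$\Sigma'=\Sigma+[-\delta',\delta']^n$, where $\delta'=\delta/(10n^2)$, and
consider one complete pass through steps 2 and 3. Let $\mu$ be the maximum of
$\nu^Tx$ over $\Sigma'$ before the pass, attained at $a$. Since
$\delta'\|\nu\|_1\le1$, the bounds~\eqref{eq:prices} and~\eqref{eq:trimmed} show
that the maximum after the pass is at most $0.7\mu$. The subset
$0.9a+0.1\Sigma'$ of the old set has $\nu^Tx\ge0.8\mu$, so all of it is removed.

Each pass therefore multiplies the volume of $\Sigma'$ by at most $1-10^{-n}$.
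This volume stays between $(2\delta')^n$ and $(4R+2\delta')^n$, so a call makes
at most $10^nn\log(1+2R/\delta')$ complete passes.

\paragraph{The witnesses are far apart.}
Consider a chain of nested calls that has completed $r$ rounds, and whose last
pair has $\Omega$ nonempty. Let $\nu_b$ and $w_b$ be the prices and the witness
of the step 3 probe that the chain follows in round $b$. Fix a point $\omega$ of
the last $\Omega$, and evaluate all witnesses there. Branches only shrink along
the chain, so $\omega$ lies in every earlier $\Omega$.

Let $a<b$. The edges that appear in $w_b$ were open during round $b$ and were in
one class. So they were also open, and in one class, at the end of round $a$.
The witness $w_b$ is a difference of two convex combinations of their flows,
so~\eqref{eq:refined} gives
\begin{equation}\label{eq:later}
|\nu_a^Tw_b|\le1/2.
\end{equation}
Combined with~\eqref{eq:witness}, this yields
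\begin{equation}\label{eq:apart}
|\nu_a^T(w_a-w_b)|\ge1/2\quad\text{for all }a<b.
\end{equation}

\paragraph{The witnesses take few values.}
Fix $b$, and consider the test that produced $\nu_b$. The edges appearing in
$w_1,\dots,w_{b-1}$ were pinned at that time, and each pinned edge is a block by
itself. So, by~\eqref{eq:reference}, the value $\nu_b^Tv_i$ of a pinned split
edge varies by at most $4c$ over $\Omega$. By~\eqref{eq:few}, these values at
$\omega$ are covered by $M_1$ intervals of length $8c+1$.

An earlier witness of kind (a) is the flow of one such edge minus the average
flow of $L$ others. Its value under $\nu_b$ therefore lies in one of $M_1^{L+1}$
intervals of length $16c+2$. An earlier witness of kind (b) has value in
$[-2c,2c]$, again by~\eqref{eq:reference}. The later witnesses have values in
$[-1/2,1/2]$ by~\eqref{eq:later}, and $w_b$ needs one more interval. Hence, for
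every $b$,
\begin{equation}\label{eq:covered}
\cov\{\nu_b^Tw_1,\dots,\nu_b^Tw_r\}\le M_2=(16c+2)M_1^{L+1}+4c+2.
\end{equation}

\paragraph{Number of rounds.}
Pivot on $\{\nu_1,\dots,\nu_r\}$ to select at most $n$ of the price vectors.
By~\eqref{eq:pivot} and~\eqref{eq:apart}, any two witnesses differ in value by
at least $2^{-n-1}$ under some selected vector. By~\eqref{eq:covered}, the
values under each selected vector lie in $2^{n+2}M_2$ intervals of length
$2^{-n-2}$. No two witnesses share an interval for every selected vector, so
\[
r\le(2^{n+2}M_2)^n.
\]

\paragraph{Total work.}
Round $b$ starts with at most $48^{b-1}$ classes, so it contributes at most
$48^{b-1}L+4$ nested calls. The depth of the recursion, the number of classes,
and the number of pinned edges are therefore bounded by functions of $n$. For
fixed $n$, a call makes $O(m\log(2R/\delta))$ probes, or runs through
polynomially many guesses. Its own work is polynomial. The total number of
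operations, and the number of halfspaces in any branch, is thus polynomial in
$m$ and $\log(2R/\delta)$. This completes the proof of the theorem.

\section{Tightness of the bound}\label{sec:tight}
We now check that, for every fixed $n\ge2$, finding a feasible point that loses
less than $\lfloor n/2\rfloor$ is NP-hard. This holds with unit fees, polyhedral
data, and edges incident to only two nodes. The construction takes disjoint
copies of the classical reduction for knapsack with two constraints~\cite{KS81},
and we include it for completeness.

\paragraph{Two nodes.}
Given nonnegative integers $a_1,\dots,a_N$, $k$, and $b$, it is NP-complete to
decide whether exactly $k$ of the $a_i$ sum to $b$. (This is the subset sum
problem~\cite{Kar72}, padded with zeros.) Let $A=1+\max_ia_i$, and take $N$
edges with unit fees and
\[
T_i=[0,a_i]\times[0,A-a_i].
\]
Let $U(y)=0$ if $y\ge(b,kA-b)$, and $U(y)=-\infty$ otherwise. Adding the two
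coordinates shows that a feasible point uses at least $k$ edges. If it uses
exactly $k$, then both demands are met with equality and all $k$ edges are at
capacity, so their $a_i$ sum to $b$. Conversely, any $k$ edges with this sum are
feasible.

\paragraph{Disjoint copies.}
Place $h=\lfloor n/2\rfloor$ copies of this instance on disjoint pairs of nodes.
If the answer is yes, then $p^\star=-hk$. If it is no, then
$p^\star\le-hk-h$. A method that loses less than $h$ would tell these cases
apart. Since $U$ is nondecreasing, the same is true for the downward closures of
the $T_i$, as used in~\cite{DA24}.

\paragraph{Discussion.}
For rational polyhedral data with equal fees, and any fixed $n$, the smallest
loss that can be guaranteed in polynomial time is therefore exactly
$\lfloor n/2\rfloor$ fees, unless $\mathrm{P}=\mathrm{NP}$. For general fees and
even $n$, it is exactly $n/2$ in units of the largest fee.

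\section{Conclusion}
We have shown that the Shapley--Folkman bound for convex flows with fixed fees,
though tight for the usual relaxation, is twice what can be achieved with
polynomially many convex problems on a fixed number of nodes. The proof uses
only that the allowable flows are convex and include zero. It combines an
error-tolerant form of consensus halving with a search that either rounds the
average of two branches or refutes one of them.

\paragraph{Future work.}
Three questions remain. First, for odd $n$ and unequal fees, our upper and lower
bounds differ by half of the largest fee, and we do not know the right value.
Second, the degree of our polynomial is enormous as a function of $n$. How small
can it be made, and do a few rounds of the search already help on routing
problems? Third, for sets that are not polyhedral, we assumed that each convex
problem is solved exactly. It would be useful to carry the analysis over to
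approximate solvers.

\appendix

\section{Pivoting}\label{app:pivot}
In this section, we prove the pivoting claim of section~\ref{sec:split}.

\paragraph{Construction.}
Let $\Pi_0$ be the identity matrix. At step $j$, stop if $\Pi_{j-1}$ vanishes on
$F_j$, which includes the case in which $F_j$ is empty. Otherwise, choose
$f_j\in F_j$ and a coordinate $h$ to maximize $|(\Pi_{j-1}f_j)_h|$. This takes
$2n$ linear maximizations. Define
\[
p_j=\Pi_{j-1}f_j,\qquad a_j(f)=\frac{(\Pi_{j-1}f)_h}{(p_j)_h},\qquad
\Pi_jf=\Pi_{j-1}f-a_j(f)p_j.
\]
Row $h$ of the matrix becomes zero, and zero rows stay zero, so there are at
most $n$ steps. The matrix $\Pi_{j-1}$ vanishes on $f_1,\dots,f_{j-1}$ but not
on $f_j$, so the chosen vectors are independent.

\paragraph{Coefficients.}
We have $|a_j|\le1$ on $F_j$, and so on all later sets. Since
$p_j=f_j-\sum_{l<j}a_l(f_j)p_l$, induction shows that $p_j$ is a combination of
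$f_1,\dots,f_j$ whose coefficients have absolute sum at most $2^{j-1}$. A vector
$f$ in all of the sets is sent to zero by the last matrix, so
$f=\sum_ja_j(f)p_j$. Its coefficients have absolute sum less than $2^n$.

\section{Polyhedral data}\label{app:bits}
Here, $n$ is fixed, $q$ is rational, and the sets $T_i$ and the hypograph of $U$
are given by rational inequalities. We use the standard facts that linear
programs can be solved in polynomial time, and that their optimal values and
basic primal and dual solutions have polynomial size~\cite{Sch86}.

\paragraph{Size of the numbers.}
Every convex problem in the search is now a linear program. Apart from integer
counts, the only computed numbers that enter a branch are the normals and
offsets of its halfspaces. The entries of a normal $\nu$ are multiples of
$1/(2nmR)$ and are at most $10n^2/\delta$ in absolute value. We may clip each
reference value to $[-R\|\nu\|_1,R\|\nu\|_1]$, since this does not increase any
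term of~\eqref{eq:reference}. The offsets are then multiples of $1/4$ of
absolute value at most $R\|\nu\|_1+4$. So every branch has polynomial size. A
rounding test chains together a bounded number of linear programs and pivoting
steps, so its numbers have polynomial size as well. The search therefore runs in
time polynomial in the sizes of the instance, $t$, and $\delta$.

\paragraph{Removing the tolerance.}
For fixed $z\in\{0,1\}^m$, the least tolerance at which~\eqref{eq:goal} can be
met is the optimal value of a linear program whose size is polynomial in those
of the instance and $t$. This value is either zero or larger than $2^{-\kappa}$,
for a polynomially bounded $\kappa$ that does not depend on $z$. We run the
search with $\delta=2^{-\kappa}$. If it returns $z$, then optimizing the flows
for this $z$ gives an exactly feasible point of value at least $t-\Gamma$.

Bisection to an interval of length $\epsilon$ now gives a feasible point of
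value $p\ge p^\star-\Gamma-\epsilon$, where $p$ is the optimal value for its
$z$. The numbers $p$, $p^\star$, and $\Gamma$ are rationals of size polynomial
in that of the instance. For a suitable $\epsilon$ with polynomially many
digits, it follows that $p\ge p^\star-\Gamma$.

\end{document}
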